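# LTL$_f$ Synthesis Under Late Input

Claude

*Autonomous unpublished manuscript*

## Abstract

Hagemeier, De Giacomo and Vardi ask for a strategy that meets an LTL$_f$ main goal when its inputs are read correctly, and an LTL$_f$ backup goal when some of them are read arbitrarily wrongly. That problem is 2EXPTIME-complete. We ask what happens when the suspect readings are *late*: each sensor shows past true values in their original order, with unknown and unbounded delay, and may skip some. Synthesis remains decidable, but becomes complete for the fast-growing class $\mathbf F_{\omega^{\omega^\omega}}$. Hardness holds for a single sensor whose number of bits is part of the input. With only one late bit, the problem is Ackermann-complete.

A late sensor is a lossy channel whose reads are all public, and this restriction matters. For one sensor, the existence of a single trace meeting both goals can be decided in the smaller class $\mathbf F_{\omega^\omega}$. The lower bound therefore needs both players. We obtain it by a replay argument, in which a player accused of losing data must repeat the computation from its beginning.

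## 1 Introduction

An autonomous agent acts on what its sensors report, while its task concerns what is true. Reactive synthesis usually identifies the two. For Linear Temporal Logic on finite traces (LTL$_f$), it then produces a correct strategy in doubly exponential time, whenever one exists (De Giacomo and Vardi 2013, 2015).

Hagemeier, De Giacomo and Vardi (2025) separate readings from truth by giving the agent two goals. The *main* goal must hold if the readings are right. The *backup* goal must hold whatever the true values of certain unreliable inputs were. They show that this costs nothing in worst-case complexity, and that the problem can be expressed in quantified LTL$_f$ (QLTL$_f$).

In their model, a suspect reading is worthless for the backup. Many faults are milder. An overloaded perception module may classify every frame correctly, yet fall behind, drop frames, and keep displaying its last result. If it reports that a blood vessel is clamped, then the vessel has been clamped at some point, and a surgical robot should be able to use this fact.

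We study the same two-goal problem for such *late* sensors and obtain these results:

- The problem is decidable, for any number of independently delayed sensors, and belongs to $\mathbf F_{\omega^{\omega^\omega}}$.
- It is $\mathbf F_{\omega^{\omega^\omega}}$-hard for one sensor of unbounded width. It is thus strictly harder than reachability in lossy channel systems. This is our main result.
- With one late Boolean variable it is Ackermann-complete.
- The hardness needs the main goal. If that goal does not mention the late variables, the problem is in 2EXPTIME.
- The hardness also needs an adversary. For one sensor, the existence of a trace meeting both goals is in $\mathbf F_{\omega^\omega}$.

Longer proofs are in Appendix A.

## 2 Preliminaries

**LTL$_f$ and strategies.** Formulas are built from propositions using Boolean connectives, strong next $\bigcirc$ and until $\mathsf U$, with the usual abbreviations $\Diamond$ and $\Box$. They are interpreted on nonempty finite traces, whose instants we number from 0. Every formula has an equivalent NFA of exponential size (De Giacomo and Vardi 2013).

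The variables are split into inputs $\mathcal X=\mathcal X_{rel}\uplus\mathcal X_{unr}$ and outputs $\mathcal Y$. A strategy $\sigma:(2^{\mathcal X})^*\to2^{\mathcal Y}$ chooses the output at each instant from the earlier inputs. We write $t\sim t'$ if the traces $t,t'$ have equal length and agree outside $\mathcal X_{unr}$.

**Orders.** We write $u\sqsubseteq v$ if $u$ is a subword of $v$, that is, obtained from $v$ by deleting letters. Tuples are ordered componentwise. A sequence $x_0,x_1,\dots$ in a quasi-order is *bad* if there are no $i<j$ with $x_i\le x_j$.

**Fast-growing complexity.** We follow Schmitz (2016). Ordinals are below $\varepsilon_0$, and $\oplus$ is the natural sum. The norm $\|\alpha\|$ is the largest coefficient in the hereditary Cantor normal form of $\alpha$. Limit ordinals $\lambda$ have the fundamental sequences
$$(\gamma+\omega^{\beta+1})(x)=\gamma+\omega^\beta\cdot(x+1),\qquad(\gamma+\omega^\lambda)(x)=\gamma+\omega^{\lambda(x)}.$$
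Put $F_0(x)=x+1$, $F_{\alpha+1}(x)=F_\alpha^{x+1}(x)$ and $F_\lambda(x)=F_{\lambda(x)}(x)$.

For $\kappa\ge\omega$, let $\mathscr F_{<\kappa}$ contain the functions computable in time bounded by a fixed iterate of some $F_\beta$ with $\beta<\kappa$. The class $\mathbf F_\kappa$ contains the problems decidable in time $F_\kappa(p(n))$ for some $p\in\mathscr F_{<\kappa}$. Hardness refers to reductions in $\mathscr F_{<\kappa}$. The classes form a strict hierarchy, and $\mathbf F_\omega$ is the Ackermann class. We use four known facts.

- **(F1)** It is $\mathbf F_\kappa$-hard to decide whether a deterministic Turing machine working in time $F_\kappa$ accepts a given input. A problem decidable in time elementary in $F_\kappa(p(n))$, with $p\in\mathscr F_{<\kappa}$, is in $\mathbf F_\kappa$ (Schmitz 2016, §2.3.2 and Lemma 4.6).
- **(F2)** The Hardy steps $(\alpha+1,x)\to(\alpha,x+1)$ and $(\lambda,x)\to(\lambda(x),x)$ lead from $(\omega^\kappa,k)$ to $(0,F_\kappa(k))$ (see Schmitz 2016).
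- **(F3)** For every $\kappa\ge\omega$ and elementary function $E$ there is $p\in\mathscr F_{<\kappa}$ with the following property. Every sequence $\omega^\kappa>\alpha_0>\alpha_1>\cdots$ with $\|\alpha_i\|\le E(n+i)$ has length at most $F_\kappa(p(n))$ (Schmitz 2014, Theorem 3.3, with Schmitz 2016, §4.1.2).
- **(F4)** For some primitive recursive $p$, a bad sequence in $\mathbb N^n$ whose $i$-th element has entries at most $n+i$ has length at most $F_\omega(p(n))$ (Figueira et al. 2011). For $n$-tuples of words over $n$ letters, of lengths at most $n+i$, the bound is $F_{\omega^\omega}(p(n))$ for some $p\in\mathscr F_{<\omega^\omega}$ (Schmitz and Schnoebelen 2011).

## 3 LTL$_f$ Synthesis under Late Input

We partition $\mathcal X_{unr}$ into *sensors* $S_1,\dots,S_m$. The variables of one sensor are delayed together, and different sensors are delayed independently. Before its first delivery, a sensor shows the empty valuation, which we write as $0$.

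**Definition 1 (Explanation).** Let $t$ be a trace with instants $0,\dots,k$. A trace $t'\sim t$ *explains* $t$ if for every sensor $S_j$ there is a nondecreasing function $g_j$ such that, for all $0\le i\le k$,
$$-1\le g_j(i)\le i\qquad\text{and}\qquad t(i)\cap S_j=t'(g_j(i))\cap S_j .$$
Here $t'(-1)=\varnothing$.

Thus $t$ holds the readings and $t'$ holds possible true values. Every trace explains itself, which is the case of sensors that are on time.

**Definition 2 (Synthesis under late input).** An instance consists of the partitioned variables, a main formula $\varphi_m$ and a backup formula $\varphi_b$. A nonempty trace is *good* if it satisfies $\varphi_m$ and all its explanations satisfy $\varphi_b$. The instance is *realizable* if there is a strategy under which every infinite input sequence yields a play with a good prefix.

Replacing the explanations of $t$ by all $t'\sim t$ gives synthesis under unreliable input.

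**Example 3 (Surgery).** Let $\mathit{clamped}$ be a late input and $\mathit{cut}$ an output. Take
$$\varphi_m=\bigcirc^n(\mathit{clamped}\to\bigcirc\mathit{cut}),\qquad\varphi_b=\Box\neg\mathit{cut}\vee(\neg\mathit{cut}\ \mathsf U\ \mathit{clamped}).$$
The agent wins by cutting at instant $n+1$ exactly when it has read $\mathit{clamped}$ at instant $n$. Under unreliable input it loses, since the vessel might never have been clamped.

**Example 4 (Conveyor).** A late light barrier $p$ reports passing parts. Let $\varphi_m=\top$ and $\varphi_b=\Diamond(\mathit{start}\wedge\Diamond p)$, where $\mathit{start}$ is an output. Consider the readings $0^{2n+1}(10)^\ell$, with $\mathit{start}$ true only at instant $2n$. Up to $n$ pulses can date from before the start, so the trace is good exactly when $\ell>n$. The good traces are therefore not a regular language, and no QLTL$_f$ formula defines them.

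If the main goal ignores the late variables, lateness adds nothing to the synthesis problem, because a sensor may freeze.

**Proposition 5.** *If $\varphi_m$ does not mention $\mathcal X_{unr}$, an instance is realizable under late input iff it is realizable under unreliable input. This case is in 2EXPTIME.*

*Proof.* A strategy for unreliable input also works for late input. Conversely, run a strategy for late input with all sensor readings replaced by $0$. It reaches a good trace $t$, and every $t'\sim t$ explains $t$ with $g_j\equiv-1$. The actual trace differs from $t$ only on $\mathcal X_{unr}$, so it meets both goals. The complexity bound is that of Hagemeier, De Giacomo and Vardi. ∎

In general, the main goal can make the agent's obligations depend on the readings. The next three sections prove the following.

**Theorem 6.** *Realizability under late input is $\mathbf F_{\omega^{\omega^\omega}}$-complete. Hardness holds with no reliable inputs and one sensor, whose width is part of the instance.*

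## 4 Technique 1: Belief States with Buffers

Let $\mathrm{red}(w)$ be the word obtained from $w$ by merging adjacent equal letters. The *buffer* of a sensor is initially the one-letter word $0$. At an instant with true value $v$ and reading $r$, we replace the buffer $w$ by $\mathrm{red}(wv)$ and then delete everything before the first $r$. The update *fails* if there is no $r$.

**Lemma 7.** *Start from a buffer $w$, with true values $v_0,\dots,v_k$ and readings $r_0,\dots,r_k$. No update fails iff there is a nondecreasing map that sends each $i$ to an occurrence of $r_i$ in $wv_0\cdots v_i$.*

*Proof.* Greedily send $i$ to the first such occurrence that is not before the image of $i-1$. By induction, every admissible map is pointwise at least the greedy one. So an admissible map exists iff the greedy map is total. Again by induction, the buffer after update $i$ is the reduction of the suffix of $wv_0\cdots v_i$ that starts at the image of $i$. ∎

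For $w=0$, this is the condition of Definition 1.

Let $\mathcal A$ be an NFA of exponential size, with state set $Q$, that reads pairs $t\sim t'$. It accepts iff $t$ is empty, or $t\not\models\varphi_m$, or $t'\not\models\varphi_b$. A *configuration* consists of a state and one buffer per sensor. We put $x\le y$ if $x$ and $y$ have the same state and each buffer of $x$ is a subword of the corresponding buffer of $y$.

**Definition 8 (Belief).** The belief $D(t)$ is the set of configurations reached by a run of $\mathcal A$ on $(t,t')$, together with the buffer updates, as $t'$ ranges over the explanations of $t$. We write $D\preceq D'$ if every element of $D$ is below an element of $D'$.

Since $t$ explains itself, $t$ is good iff no accepting state occurs in $D(t)$. The buffers in $D(t)$ have length at most $|t|+1$.

**Lemma 9.** *If $D(t)\preceq D(u)$, then $D(ta)\preceq D(ua)$ for every letter $a$. If in addition $u$ is good, then so is $t$.*

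*Proof.* Let $w\sqsubseteq w'$. The word $\mathrm{red}(wv)$ embeds into $w'v$. It has no equal adjacent letters, so it uses at most one letter from each block of equal letters. Hence $\mathrm{red}(wv)\sqsubseteq\mathrm{red}(w'v)$. The suffix of the former from its first $r$ then embeds into the suffix of the latter from its first $r$.

A larger configuration can thus imitate every step of a smaller one. The last claim holds because every state occurring in $D(t)$ occurs in $D(u)$. ∎

**Lemma 10.** *Let $n$ bound $|Q|$, $m$ and all $2^{|S_j|}$. Let $D_0,D_1,\dots$ be a $\preceq$-bad sequence in which the buffers of $D_i$ have length at most $i+1$. For $\kappa=\omega^{\omega^\omega}$, its length is at most $F_\kappa(p(n))$, where $p\in\mathscr F_{<\kappa}$ is fixed. For one sensor of fixed width $b$, the same holds with $\kappa=\omega^{\omega^{2^b}}$.*

The proof turns the sequence into a decreasing sequence of ordinals; see Appendix A.1.

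**Theorem 11.** *Realizability under late input is in $\mathbf F_{\omega^{\omega^\omega}}$. For one sensor of fixed width $b$, it is in $\mathbf F_\kappa$ with $\kappa=\omega^{\omega^{2^b}}$.*

*Proof.* Unfold the game from the empty trace. A good trace is a winning leaf. Any other trace $u$ is a losing leaf if $D(t)\preceq D(u)$ for some proper prefix $t$. The beliefs before the leaf on any branch form a bad sequence. By Lemma 10 and (F1), the tree can be built and solved within the stated class.

A win in the tree gives a realizing strategy. Conversely, let $h(t)$ be the least number of further steps within which the agent can force a good trace from $t$. If the instance is realizable, $h$ is finite at the root by König's lemma, and the agent can make $h$ decrease at every step. By Lemma 9, $D(t)\preceq D(u)$ implies $h(t)\le h(u)$. This strategy therefore meets no losing leaf. ∎

## 5 Technique 2: Ticket Games

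For the lower bound, we first hide the temporal logic behind a simpler game.

**Definition 12 (Ticket game).** In each turn, the agent says a letter from a finite alphabet $A$, and the environment then shows a letter from a finite alphabet $\Sigma$. A *ticket* is a subset of $\Sigma$. A *rule* is an NFA over $A\times\Sigma$ in which each transition issues a finite sequence of tickets.

A run is *solvent* if every shown letter can be paid for with a ticket that contains it and was issued in the same turn or earlier, such that the tickets are used in strictly increasing order of issue. A nonempty transcript *obeys* a rule if the rule has a solvent accepting run on it. Otherwise it *breaks* the rule.

A ticket game has finitely many rules. The agent wins if it can force a transcript that breaks one of them.

Tickets of different rules are unrelated. As in Lemma 7, it is always best to pay with the oldest suitable ticket and discard those before it.

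**Lemma 13.** *From a ticket game one can compute, in polynomial time, an instance that is realizable under late input iff the agent wins the game. The instance has no reliable inputs and one sensor of width $\lceil\log_2(|\Sigma|+2)\rceil$.*

The true values of the sensor spell a run and its tickets, and the readings spell the shown letters. The main goal makes the agent report the readings, and lets it quit only if the sensor leaves a fixed schedule. See Appendix A.2.

## 6 Technique 3: Replay

The usual lower bounds for lossy channels store an ordinal in one word, in such a way that losses can only decrease it. This reaches $\mathbf F_{\omega^\omega}$. Larger ordinals can be stored in a set of words, hence in a belief. But every reading cuts all buffers of the belief at once, which obstructs computing with such a set.

We therefore write each such set once and consult it once. The environment recites a long computation. If the agent accuses it of dropping a letter, it must start again and return to the disputed place. A time budget prevents it from going too far, and the stored set prevents it from stopping too early.

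### Scripts

Let $\Lambda$ be an alphabet with an end marker and with disjoint classes of *separators*, *digits*, *yes-letters* and *no-letters*. An *underlining* of a word underlines either nothing, or one separator together with the maximal block of digits that follows it. Underlined letters count as new letters.

**Definition 14 (Script).** A script is a sequence $W_0,\dots,W_N$ of words over $\Lambda$, with $N\ge1$. Each word contains the end marker exactly once, at its end, and:

- **(S1)** $|W_{i+1}|=|W_i|+1$ and $W_{i+1}=\mathrm{next}(W_i)$. Here $\mathrm{next}$ is a total deterministic finite transducer that outputs a word for each letter it reads.
- **(S2)** For $i<j$, some underlining of $W_i$ is a subword of no underlining of $W_j$.
- **(S3)** $W_N$ contains exactly one yes- or no-letter, the *verdict*. The other words contain none.

The pair $(W_0,\mathrm{next})$ *presents* the script.

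**Lemma 15.** *Let $e\ge1$, and let $M$ be a deterministic Turing machine that halts on $x$ within $F_{\omega^{\omega^e}}(|x|)$ steps. From $e$, $M$ and $x$ one can compute, in elementary time, a presentation of a script whose verdict is yes iff $M$ accepts $x$. Its alphabet has size $(e+2)^{O(1)}$.*

See Appendix A.3.

### The protocol

Fix a script, and put $L_i=|W_0|+\dots+|W_i|$ and $L_{-1}=0$. The agent's letters are *wait*, *mark* and *accuse*. The alphabet $\Sigma$ has four versions of each letter of $\Lambda$: two colours, each with or without underlining. It also has two letters $!_0$ and $!_1$.

A play is divided into *rounds*. In each round the environment recites words $V_0,V_1,\dots$ over $\Lambda$, one letter per turn. A word ends at its first end marker. The following *format* can be checked by a finite automaton.

1. Successive words of the play alternate in colour. Every round begins with $V_0=W_0$. No word contains a yes-letter.
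2. In round number $\ell\ge2$, the environment may *quote* a word by showing $!_{\ell\bmod2}$ just before it.
3. In a quoted word, consider the first turn in which the agent says *mark* and a separator is shown. That separator and the block of digits after it are underlined. Nothing else is ever underlined.
4. In the turn after a word $V_i$ with $i\ge1$ has ended, the agent may *accuse* that word. This turn is then the first of a new round. In other turns, *accuse* has no effect.
5. If a quoted word or a word with a no-letter ends, and is not accused in the next turn, the environment is *released*. From that turn on, nothing is required of it.

Until release we impose three more conditions, which ignore colours. The last two apply from the second round on. In them, $U_0,\dots,U_i$ are the words of the previous round, so $U_i$ is the accused word.

- **Copy.** If the current word is $V_j$ with $j\ge1$, the part shown so far is, ignoring underlining, a subword of $\mathrm{next}(V_{j-1})$.
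- **Budget.** The current round has lasted at most $|U_0|+\dots+|U_{i-2}|+|U_i|$ turns.
- **Record.** If the current word is quoted, the part shown so far is, with its underlining, a subword of an underlining of $U_{i-1}$.

The *honest* environment follows the format and recites the script. When $W_i$ is accused, it recites $W_0,\dots,W_{i-1}$ and quotes the last of these words. This takes $L_{i-1}+1=L_{i-2}+|W_i|$ turns, which is exactly its budget.

**Lemma 16.** *From a presentation of a script one can compute four rules in polynomial time, with the following properties.*

1. *An unreleased transcript that obeys them satisfies the format, Copy, Budget and Record.*
2. *If the verdict is no, every transcript of the honest environment obeys them.*

See Appendix A.4.

**Theorem 17.** *The agent wins this ticket game iff the verdict is yes.*

*Proof.* If the verdict is no, the honest environment never breaks a rule.

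Suppose the verdict is yes. The agent accuses the first completed word $V_i$ of each round that differs from $W_i$. Call $i$ the *index* of that round. If $V_j$ is quoted in the following round and $j<i-1$, the agent takes the underlining of $W_j$ that (S2) gives for the pair $j<i-1$. It says *mark* exactly at the position of the underlined separator, if there is one.

Assume that no rule is ever broken. The format ensures that $V_0$ is correct and that $W_N$ is never recited. By Copy, a word that follows a correct word must end. No correct word has a no-letter. So in each round one of two things happens: a correct quoted word is completed, or before that an incorrect word is completed and accused. In the first round only the latter is possible.

Consider a round that ends with index $i$. By Copy, the accused word is a proper subword of $W_i$, so its length is at most $|W_{i-1}|$. The next round therefore has a budget of at most $L_{i-1}$ turns.

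Completing a correct quoted word $W_j$ in that next round takes $L_j+1$ turns, which forces $j<i-1$. The agent's marking then makes it a subword of no underlining of $W_{i-1}$, contradicting Record.

So the next round also ends in an accusation, say with index $i'$. It lasts at least $L_{i'-1}+1$ turns, whence $i'<i$. The indices form an infinite decreasing sequence of positive integers, a contradiction. ∎

**Theorem 18.** *For each $e\ge1$, realizability under late input is $\mathbf F_{\omega^{\omega^e}}$-hard for one sensor of width $O(\log(e+2))$. For one sensor of unbounded width, it is $\mathbf F_{\omega^{\omega^\omega}}$-hard. No reliable inputs are needed.*

*Proof.* Start from the problem in (F1), and apply Lemma 15, Theorem 17 and Lemma 13. For the second claim take $e=|x|+1$, using $F_{\omega^{\omega^\omega}}(k)=F_{\omega^{\omega^{k+1}}}(k)$. ∎

Theorems 11 and 18 together prove Theorem 6.

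## 7 Two Easier Cases

**Theorem 19.** *With $|\mathcal X_{unr}|=1$, realizability under late input is $\mathbf F_\omega$-complete.*

Here the buffer is an alternating word and acts as a counter. The lower bound comes from the theorem of Hofman and Totzke (2014) on one-counter nets; see Appendix A.5.

**Theorem 20.** *For one sensor of unbounded width, the existence of a good trace is in $\mathbf F_{\omega^\omega}$.*

Along one fixed trace, a buffer matters only through the number of coming readings it can supply. This lets us replace a set of words by one word per state; see Appendix A.6. Since the hierarchy is strict, Theorem 6 cannot be obtained by a reduction that only asks for one good trace.

## 8 Related Work

The formulation with a main and a backup goal is due to Hagemeier, De Giacomo and Vardi (2025). It builds on LTL$_f$ synthesis under partial observability (De Giacomo and Vardi 2016; Tabajara and Vardi 2020), for which Alon et al. (2026) give an on-the-fly algorithm. In all these settings there are finitely many beliefs. We know of no earlier study of the two-goal problem with late readings.

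Games under delayed control have been studied by Chen et al. (2021) and Fränzle et al. (2023). There the delay is fixed during a play, whereas ours varies, is unbounded, and is hidden from the agent. Tripakis (2004) shows that decentralized control with unbounded communication delay is undecidable.

Reachability in lossy channel systems is decidable (Abdulla and Jonsson 1996) and $\mathbf F_{\omega^\omega}$-complete (Chambart and Schnoebelen 2008; Schmitz and Schnoebelen 2011). The closest decidability result to ours is that of Dimitrova and Finkbeiner (2013), for safety and reachability in lossy channel games under incomplete information. Cutting off a search by a well-quasi-order on sets of configurations is a standard method (Jančar, Esparza and Moller 1999). Balasubramanian (2020) bounds bad sequences of finite sets of vectors, and Lemma 10 is an analogue for words.

Several ingredients of our proofs are classical. The decomposition in Appendix A.1 and the coding of ordinals in Appendix A.3 come from the ordinal analysis of Higman's lemma (de Jongh and Parikh 1977; Schmitz and Schnoebelen 2011). Slowing a descending sequence with a timer goes back to Friedman (see Simpson 1985).

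Schnoebelen (2002) and Chambart and Schnoebelen (2008) detect losses through a shrinking budget. They certify the budget by running a loss-tolerant computation backwards, as do Haddad, Schmitz and Schnoebelen (2012) at the level $\mathbf F_{\omega^{\omega^\omega}}$. Replay needs no backward computation, and its script need not tolerate losses.

## 9 Conclusion

Knowing that a sensor is late, and not arbitrary, makes more specifications realizable. Deciding which ones is possible, but the complexity rises from 2EXPTIME to $\mathbf F_{\omega^{\omega^\omega}}$, and is non-primitive recursive already for one bit.

For a single sensor of fixed width greater than one, our bounds match only up to a constant factor in the width. We have not proved a lower bound matching Theorem 20. It would also be useful to find natural classes of main goals, beyond Proposition 5, for which the problem stays elementary.

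## A Proofs

### A.1 Bad Sequences of Beliefs (Lemma 10)

**Cells.** A *pattern* is an expression $w_0\Gamma_1^*w_1\cdots\Gamma_p^*w_p$, where the $w_i$ are words and the $\Gamma_i$ are nonempty sets of sensor values. A *cell* consists of a state and one pattern per sensor. It contains the configurations that match it. Its dimension is the natural sum of $\omega^{|\Gamma|-1}$ over all its stars $\Gamma^*$.

Let $x$ be a configuration in a cell $C$, with total buffer length $|x|$. Fix a way of matching $x$ against $C$. Suppose that $y\in C$ and $x\not\le y$, and fix a match for $y$. Then at some star $\Gamma^*$, the factor $a_1\cdots a_\ell$ of $x$ is not a subword of the factor of $y$. By greedy matching, the latter lies, for some $r<\ell$, in
$$(\Gamma\setminus\{a_1\})^*a_1\cdots(\Gamma\setminus\{a_r\})^*a_r\,(\Gamma\setminus\{a_{r+1}\})^*.$$
Substitute this expression for the star, dropping stars over the empty set. Over all choices of the star and of $r$, we get at most $|x|$ cells. They cover $\{y\in C:x\not\le y\}$. Each has smaller dimension than $C$ and at most $|x|$ additional stars.

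**Regions.** A *region* $R$ is a finite list of cells, with rank $\beta(R)=\bigoplus_{C\in R}\omega^{\dim C}$. For $x$ covered by $R$, obtain $R/x$ by replacing one cell containing $x$ with the cells just constructed. Then $\beta(R/x)<\beta(R)$. Moreover, $R/x$ covers every $y$ covered by $R$ with $x\not\le y$.

**The descent.** We construct finite lists of regions $\mathcal R_i$ such that each $D_j$ with $j\ge i$ is covered by a single region of $\mathcal R_i$. The list $\mathcal R_0$ has one region, with one cell per state, in which the pattern of each sensor is $(2^{S_j})^*$.

Given $\mathcal R_i$, choose a region $R$ in it that covers $D_i$. Replace $R$ by the regions $R/x$ for $x\in D_i$. Suppose that $j>i$ and $R$ covered $D_j$. By badness, some $x\in D_i$ is below no element of $D_j$, and $R/x$ covers $D_j$. So the invariant is preserved.

The ordinals $\alpha_i=\bigoplus_{R\in\mathcal R_i}\omega^{\beta(R)}$ strictly decrease. The first is
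$$\alpha_0=\omega^{\omega^\rho\cdot|Q|},\qquad\rho=\bigoplus_j\omega^{2^{|S_j|}-1},$$
which is below $\omega^\kappa$ in both cases of the lemma.

Every $x\in D_i$ has $|x|\le n(i+1)$, and $|D_i|\le n(n+1)^{n(i+1)}$. Hence $\mathcal R_i$ has at most $1+\sum_{j<i}|D_j|$ regions. Each region has at most $n+ni^2$ cells, and each cell has at most $n+ni^2$ stars. So $\|\alpha_i\|$ is bounded by a fixed elementary function of $n+i$, and (F3) applies. ∎

### A.2 From Ticket Games to LTL$_f$ (Lemma 13)

**Frames.** Identify the letters of $\Sigma$ and an extra letter $\bot$ with distinct nonzero values of the sensor $S$. Encode a ticket $\{x_1,\dots,x_\ell\}$ by the word $\bot x_1\cdots x_\ell0$. Let every transition also issue an empty ticket, which does not affect solvency.

Number the transitions of all rules consecutively. For transition number $\tau$ and a letter $x\in\Sigma$, define words of a common length $K$:
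$$P_\tau=0^\tau\,(\text{codes of the tickets of }\tau)\,0\cdots0,\qquad O_x=0^{K-2}\,x\,0 .$$
Choose $K$ so that at least the last two letters of each $P_\tau$ are padding. The position of the first $\bot$ identifies $\tau$.

We claim that the true values $P_{\tau_1}\cdots P_{\tau_\ell}$ explain the readings $O_{x_1}\cdots O_{x_\ell}$ iff the tickets of $\tau_1,\dots,\tau_\ell$ pay for $x_1,\dots,x_\ell$ as in Definition 12.

By induction, the buffer between frames is $0$ followed by the codes of the tickets left by greedy payment. During the first $K-2$ instants of a frame, the new codes are appended and nothing is deleted. Reading $x$ cuts the buffer inside the oldest ticket containing $x$, and fails if there is none. Reading $0$ then cuts it to the last letter of that ticket. The claim follows from Lemma 7.

**Formulas.** The outputs are the letters of $A$, a variable $y_c$ for each rule $c$, a copy $\hat u$ of each $u\in S$, and $\mathit{quit}$. We use four kinds of formula.

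- $\mathit{sched}$ says that the values of $S$ form a prefix of a concatenation of words $O_x$.
- $\mathit{echo}$ is $\bigwedge_{u\in S}\Box(\bigcirc\top\to(u\leftrightarrow\bigcirc\hat u))$.
- $\mathit{frames}$ says that the trace consists of complete frames of length $K$. Exactly one letter of $A$ holds at the first instant of each frame, and none holds elsewhere. Some $y_c$ holds at the last instant of the trace.
- $\mathit{run}_c$ says that the values of $S$ spell $P_{\tau_1}\cdots P_{\tau_\ell}$ for an accepting run $\tau_1\cdots\tau_\ell$ of rule $c$. The label of $\tau_i$ must be $(a,x)$, where $a$ holds at the first instant of frame $i$ and $x$ is the value of the copies at its last instant.

These have LTL$_f$ definitions of polynomial size. For $\mathit{sched}$, restrict the values to $\Sigma\cup\{0\}$, specify which of the first $K$ are nonzero, and require being nonzero to have period $K$. The formula $\mathit{run}_c$ is only needed when $\mathit{frames}$ holds. The letters of $A$ mark the frame boundaries, so both are conditions on the first frame, the last frame, and pairs of consecutive frames. Put
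$$\varphi_m=\mathit{echo}\wedge(\Diamond\mathit{quit}\to\neg\mathit{sched}),$$
$$\varphi_b=\Diamond\mathit{quit}\vee\Big(\mathit{frames}\wedge\bigwedge_c\big(\Diamond(y_c\wedge\neg\bigcirc\top)\to\neg\mathit{run}_c\big)\Big).$$

**Correctness.** Suppose the agent wins the ticket game. It plays one turn per frame and always echoes the readings. At the last instant of a frame it has already seen $x$. If the transcript now breaks a rule $c$, it raises $y_c$ and no other rule variable. If the readings have kept to the schedule through that instant, the trace is good by the claim. If they ever leave the schedule, it raises $\mathit{quit}$ at the next instant, which also gives a good trace.

Conversely, run a realizing strategy on scheduled readings. Its output at the start of a frame depends only on earlier frames, so it defines a strategy in the ticket game, with malformed outputs read as an arbitrary letter. A good prefix satisfies $\mathit{sched}$, so it contains no $\mathit{quit}$. It explains itself, so it satisfies $\mathit{frames}$ and names some rule $c$. None of its explanations satisfies $\mathit{run}_c$. By $\mathit{echo}$ and the claim, the transcript breaks $c$. ∎

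### A.3 Long Scripts (Lemma 15)

**Codes of ordinals.** For $d\ge1$ we encode each $\gamma<\omega^{\omega^{d-1}}$ by a word $[\gamma]_d$ over $\{1,\dots,d\}$. For $d=1$, put $[\gamma]_1=1^\gamma$. For $d>1$, let $\theta=\omega^{\omega^{d-2}}$ and write $\gamma=\theta^r\gamma_r+\dots+\theta\gamma_1+\gamma_0$. Here all $\gamma_i<\theta$, and $\gamma_r\ne0$ unless $r=0$. Put
$$[\gamma]_d=[\gamma_r]_{d-1}\ d\ \cdots\ d\ [\gamma_0]_{d-1}.$$
Both $r$ and all $\|\gamma_i\|$ are at most $\|\gamma\|$. By induction, the code is shorter than $(\|\gamma\|+1)^d$. Moreover,
$$[\gamma]_d\sqsubseteq[\delta]_d\ \Longrightarrow\ \gamma\le\delta.\tag{1}$$
This is clear for $d=1$. For $d>1$, if the first code has fewer letters $d$, then $\gamma<\delta$. Otherwise the letters $d$ are matched one to one, and the induction hypothesis applies to each coefficient.

**Displays.** Let $k=|x|$, $d=e+2$ and $\kappa=\omega^{\omega^e}$. Let $\alpha_0>\alpha_1>\cdots$ be the ordinals in the Hardy computation from $(\omega^\kappa,k)$. By (F2), this computation has at least $F_\kappa(k)-k$ steps.

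Write $\alpha_s=\omega^{\gamma_1}+\dots+\omega^{\gamma_h}$ with $\kappa\ge\gamma_1\ge\dots\ge\gamma_h$. *Display* $s$ is the word
$$\#[\gamma_1]_d\,\#[\gamma_2]_d\cdots\#[\gamma_h]_d .$$
If $s\ge1$ and $M$ halts on $x$ within $k+s$ steps, we append a letter giving its answer. Let $s^*$ be the first such $s$. By the time bound on $M$, the ordinal $\alpha_{s^*}$ exists.

After $s$ Hardy steps the numerical argument is at most $k+s$. Hence $\|\alpha_s\|\le e+k+s$ and $h\le1+s(k+s)$.

It follows that there is a one-tape machine $Z$, depending only on $d$ and with $d^{O(1)}$ states and symbols, that works as follows. When woken with $(M,x,s)$ on its work track, it writes display $s+1$ on an output track, increments $s$, returns to the first cell, and waits. This takes at most $(\mu+s)^\Delta$ steps, where $\mu=|M|+k+d$ and $\Delta=O(d)$. We take $\Delta$ large enough that $\mu^\Delta$ also bounds the lengths of display 0 and of the initial tape. Put $n=2(\mu\Delta)^\Delta$. Using $z\le2^z$ with $z=(1+s)/\Delta$, we get
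$$(\mu+s)^\Delta\le\mu^\Delta(1+s)^\Delta\le2^sn.\tag{2}$$

**The words.** A script word is a sequence of cells followed by the end marker. The cells have three tracks:

- a display, padded with blanks;
- a timer of the form $1^*0^*$;
- a configuration of $Z$.

A cell is a separator, digit, yes-letter or no-letter according to whether its display track holds $\#$, one of $1,\dots,d$, or the respective answer.

The word $W_0$ has $n$ cells. It holds display 0, a timer of all ones, and $Z$ just woken on $(M,x,0)$. The function $\mathrm{next}$ appends one blank cell and then acts according to the timer.

- If the timer is nonzero, it removes the last 1 and performs one step of $Z$, which idles if it is waiting.
- If the timer is zero, it copies the output track to the display track, fills the timer with ones, and wakes $Z$. This starts a new *phase*.

The first cell reveals which case applies. Each new cell then depends only on the old cell and its neighbours. So a deterministic transducer computes $\mathrm{next}$ with a delay of one cell, which it makes up at the end marker.

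A phase that starts with $\ell$ cells gives $Z$ exactly $\ell$ steps, and the next phase starts with $2\ell+1$ cells. By (2), $Z$ always finishes in time, so phase $s$ shows display $s$. Let $W_N$ be the first word of phase $s^*$. Then (S1) and (S3) hold, with the required verdict.

**Property (S2).** Let $i<j$. If $W_i$ and $W_j$ lie in the same phase, then $W_i$ has more ones on its timer track. So $W_i$, with nothing underlined, is a subword of no underlining of $W_j$.

Otherwise $W_i$ displays a larger ordinal than $W_j$. Let $(\gamma_p)$ and $(\delta_p)$ be their lists of exponents. Let $p$ be the first position where the lists differ or the second has ended. Then $\gamma_p$ exists, and $\delta_q<\gamma_p$ for every existing $q\ge p$.

Underline $\#[\gamma_p]_d$ in $W_i$, and suppose the result embeds into an underlining of $W_j$. The latter must underline some $\#[\delta_q]_d$. The $p-1$ earlier separators of $W_i$ embed before it, so $q\ge p$. Also $[\gamma_p]_d\sqsubseteq[\delta_q]_d$, so $\gamma_p\le\delta_q$ by (1). This is a contradiction. ∎

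### A.4 The Four Rules (Lemma 16)

**Format.** The first rule is the finite automaton for the format, issuing the ticket $\Sigma$ in every turn. Its runs are always solvent.

The other three rules run this automaton in parallel, to recognize words and rounds. Each also has an escape branch, which issues $\Sigma$ in every turn and accepts exactly the transcripts for which the rule is waived. All three are waived after release. Budget and Record are waived in the first round. Record is also waived if the current round has no quote. We now describe the remaining branches.

**Copy.** A ticket for a letter in a given colour contains its two versions of that colour. In the first turn of a round, the rule first issues $\{!_0,!_1\}$ and then tickets for $W_0$, in the colour of the round's first word. At the first letter of every word it issues $\{!_0,!_1\}$. It then feeds the word to $\mathrm{next}$ and issues tickets for the output, in the opposite colour.

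The coloured tickets form consecutive batches of alternating colours. Batch $r$ is meant for the $r$-th word of the play. It consists of the output of $\mathrm{next}$ on word $r-1$, if there is one, followed by $W_0$ if word $r$ starts a round.

While word $r$ is shown, no batch beyond $r+1$ has begun. The first word is therefore paid from batch 1. If word $r-1$, which is nonempty, was paid from batch $r-1$, then word $r$ can only use batches $r-1$, $r$ and $r+1$. By its colour, it uses batch $r$. This gives Copy.

The honest environment pays for each word with the tickets issued for it, and for a quote with the ticket just before them.

**Budget.** The rule guesses which round is the previous one and which of its words is $U_{i-1}$. It accepts only if both guesses are right. It issues one ticket $\Sigma$ in every turn up to the end of the previous round. It issues one more for each letter of $U_0,\dots,U_{i-2}$ and of $U_i$. It issues nothing in the current round.

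This run is solvent exactly when Budget holds. We saw in Section 6 that the honest environment meets its budget.

**Record.** The rule makes and checks the same guesses. Let $!$ be the quote letter of the current round, which is determined by the parity of the previous round. The rule issues tickets as follows.

1. Before the previous round, it issues one ticket $\Sigma$ per turn.
2. At the start of the previous round, it issues $2|W_0|+4$ tickets $\Sigma\setminus\{!\}$. It issues four more for each letter of $U_0,\dots,U_{i-2}$.
3. While reading $U_{i-1}$, it issues $\{!\}$ and then tickets for a guessed underlining of $U_{i-1}$. Each of these contains the respective letter, underlined or not as guessed, in both colours.
4. Afterwards it issues nothing.

In a solvent run, each ticket of step 1 is used in the turn in which it is issued. So the current quote letter must be paid with $\{!\}$, and the quoted word with the tickets that follow. This gives Record.

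For the honest environment, guess an underlining of $U_{i-1}=W_{i-1}$ that agrees with the quoted word shown so far. The tickets of step 3 then pay for the quote and for that word.

It remains to pay for the turns from the start of the previous round until just before the current quote. None of them shows $!$, since the previous round uses the other quote letter. Their number is at most
$$L_i+1+L_{i-2}=2L_{i-2}+|W_{i-1}|+|W_i|+1 .$$
For $i=1$ this equals $2|W_0|+2$. For $i\ge2$ it equals $2L_{i-2}+2|W_{i-2}|+4\le4L_{i-2}+4$. So step 2 issues enough tickets. They also arrive in time: they are issued faster than they are used until $U_{i-1}$ begins, and by then all have been issued. ∎

### A.5 One Late Bit (Theorem 19)

**Upper bound.** Buffers are alternating words over $\{0,1\}$. Of two buffers with the same first letter, one is a prefix of the other. Map a belief to the vector in $\mathbb N^{2|Q|}$ that gives, for each state and first letter, the greatest buffer length, or 0 if there is none. If the vector of $D$ is below that of $D'$, then $D\preceq D'$. By (F4) and (F1), the algorithm of Theorem 11 runs in $\mathbf F_\omega$.

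**Lower bound.** A one-counter net is an NFA over an alphabet $A$ whose transitions add $z\in\{-1,0,1\}$ to a counter that must stay nonnegative. It is $\mathbf F_\omega$-hard to decide whether every word labels a run from a given configuration (Hofman and Totzke 2014). We may start the counter at 0, by adding its initial value to the transitions that leave a fresh initial state.

Use the construction of Appendix A.2 with the frames
$$P_\tau=0^\tau(10)^{2+z}\,0\cdots0,\qquad O=0^{K-4}1010 .$$
Here $z$ is the effect of $\tau$, and at least the last four letters of $P_\tau$ are padding. Since $2+z\ge1$, the first 1 identifies $\tau$. A frame takes the buffer $0(10)^c$ to $0(10)^{c+z}$, and fails exactly when $c+z<0$.

Let $\mathit{sched}$ describe the prefixes of $O^\omega$, and drop $\mathit{echo}$. Use a single formula $\mathit{run}$, which describes the paths of the net from its initial state that are labelled by the agent's letters. By the argument of Appendix A.2, the instance is realizable iff some word labels no run. Finally, $\mathbf F_\omega$ is closed under complement. ∎

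### A.6 A Single Good Trace (Theorem 20)

Let $t$ be a shortest good trace, with readings $r_0,\dots,r_{T-1}$. For $0\le i\le T$, split it as $t_{<i}\,t_{\ge i}$.

For a state $q$, let $p\le T-i$ be least such that some $z\sim t_{\ge i}$ has both of these properties:

- $\mathcal A$ accepts $(t_{\ge i},z)$ from $q$;
- the readings $r_{i+p},\dots,r_{T-1}$ can be mapped, as in Lemma 7, to true values in $z$ alone.

Put $u(i,q)=\mathrm{red}(r_i\cdots r_{i+p-1})$, and leave it undefined if no such $p$ exists.

A nondecreasing map sends an initial segment of the readings into the old buffer $w$ and the rest into $z$. The initial segment can be sent into $w$ iff its reduction is a subword of $w$. So by Lemma 7, the suffix $t_{\ge i}$ can lead from $(q,w)$ to an accepting state iff $u(i,q)$ is defined and $u(i,q)\sqsubseteq w$.

Let $u'(i,q)$ be $u(i,q)$ truncated to at most $i+2$ letters. If $u(i,q)$ is undefined, let $u'(i,q)$ be any word of length $i+2$. The trace $t$ is good, and the buffers in $D(t_{<i})$ have length at most $i+1$. Hence no $(q,w)\in D(t_{<i})$ satisfies $u'(i,q)\sqsubseteq w$.

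Suppose that $i<j$ and $u'(i,q)\sqsubseteq u'(j,q)$ for all $q$. Whenever $u(j,q)$ is defined, we have $u'(j,q)\sqsubseteq u(j,q)$. So no $(q,w)\in D(t_{<i})$ satisfies $u(j,q)\sqsubseteq w$. Then $D(t_{<i}\,t_{\ge j})$ contains no accepting state, and $t_{<i}\,t_{\ge j}$ is a shorter good trace, a contradiction.

The tuples $(u'(i,q))_{q\in Q}$ therefore form a bad sequence, with words of length at most $i+2$. By (F4), $T\le F_{\omega^\omega}(p(n))$ for some $p\in\mathscr F_{<\omega^\omega}$, where $n$ is the size of the instance. This bound can be computed within the class (Schmitz 2016, Theorem 5.1). Testing all traces up to that length puts the problem in $\mathbf F_{\omega^\omega}$, by (F1). ∎
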